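\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,graphicx}
\usepackage{algorithm,algpseudocode}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\trim}{\mathsf{trim}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\Explore}{\mathsf{explore}}
\newcommand{\Find}{\mathsf{find}}

\begin{document}

\title{Non-adaptive complex group testing with optimal error tolerance and near-linear decoding time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complex group testing with optimal error tolerance}
\institute{}
\maketitle

\begin{abstract}
In complex group testing, a population of $n$ items hides up to $s$ positive complexes, each with at most $r$ items and together with at most $d$ items. In the classical model (CCmplxGT), a pool is positive when it contains a whole complex. In the generalized model (GCmplxGT), a prescribed number of items from one complex is enough. All pools are fixed in advance, and an adversary may flip $e$ outcomes.

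For CCmplxGT, we give a scheme with $t\le((2+\epsilon)e+O_\epsilon(w\ln n))/\theta$ tests and decoding time $t\times\poly(w,\ln n)$. Here $w=\min\{d,r+s-1\}$, $\rho=\min\{r,s,w/2\}$ and $\theta=(\rho/w)^{\rho}(1-\rho/w)^{w-\rho}$. One measurement matrix works for all instances and all error patterns. The term $w\ln n/\theta$ is the size of a random disjunct matrix, so decoding in time polylogarithmic in $n$ costs only a constant factor in tests. The coefficient of $e$ is optimal: every scheme needs at least $(2e+1)(1-w^2/n)/\theta$ tests. For GCmplxGT, the same scheme recovers everything that tests can reveal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing~\cite{dorfman} locates a few defective items among $n$ by testing pools of items. Choosing the pools is called encoding, and recovering the defective items from the outcomes is called decoding. We study non-adaptive schemes, in which no pool depends on an earlier outcome.

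In complex group testing~\cite{torney}, items act in combination. There is an unknown family $D$ of at most $s$ \emph{positive complexes}. Each has at most $r$ items, and their union has at most $d$ items. In classical complex group testing (CCmplxGT), a pool is positive exactly when it includes a member of $D$. This is also the problem of learning a hidden hypergraph~\cite{angluin}. In the generalized model (GCmplxGT)~\cite{bui}, each complex has its own threshold.

A scheme is judged by its number of tests, the number of errors it corrects, and its decoding time. Disjunct matrices~\cite{stinsonwei,chen} do well on the first two counts, but their standard decoder examines all sets of up to $r$ items. Abasi, Bshouty and Mazzawi~\cite{abm} obtained polynomial time with almost the optimal number of tests, and Abasi~\cite{abasi} treated errors. Both algorithms take time at least linear in $n$. Bui, Kuribayashi, Cheraghchi and Echizen~\cite{bui} reduced the dependence on $n$ to polylogarithmic. To do so, they multiplied a disjunct matrix by a second matrix with about $d^2\ln^2n$ rows, which raises the number of tests and lowers the fraction of correctable errors. We show that neither loss is necessary.

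\subsection{Contributions}
\label{sub:contri}

Throughout the paper,
\begin{equation}
\label{eqn:param}
w=\min\{d,\,r+s-1\},\qquad \rho=\min\{r,\,s,\,w/2\},\qquad
\theta=\Big(\frac{\rho}{w}\Big)^{\rho}\Big(1-\frac{\rho}{w}\Big)^{w-\rho}.
\end{equation}
Our main result, Theorem~\ref{thr:main}, is a CCmplxGT scheme that corrects $e$ adversarial errors with
\[
t\le\frac{(2+\epsilon)e+O_\epsilon(w\ln n)}{\theta}
\]
tests and decodes in time $t\times\poly(w,\ln n)$. The parameters $r$, $s$ and $d$ may all grow with $n$. Theorem~\ref{thr:lower} shows that $(2e+1)(1-w^2/n)/\theta$ tests are necessary with any decoder. For $n\gg w^2$, the critical fraction of errors is therefore $\theta/2$. Our scheme comes within a factor $1-\epsilon$ of it with $O_\epsilon(w\ln n/\theta)$ tests. Theorem~\ref{thr:general} extends these results to GCmplxGT.

\subsection{Comparison}
\label{sub:cmp}

Table~\ref{tbl:cmp} lists the earlier bounds for worst-case instances. There
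\[
F=\Big(\frac dr\Big)^r\Big(\frac d{d-r}\Big)^{d-r},
\]
and $\sfW(x)=\Theta(\ln x)$ is the Lambert function.

\begin{table}[t]
\caption{Schemes for CCmplxGT. The results of~\cite{abm,abasi} concern $w=r+s-1$. That of~\cite{abm} is for $r\le s$ and $r\to\infty$. That of~\cite{abasi} is quoted from~\cite[Table 1]{bui} and restricts $r$ further.}
\label{tbl:cmp}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Scheme & Number of tests $t$ & Errors & Decoding time\\
\hline
Random disjunct matrix & $O((e+w\ln n)/\theta)$ & $e$ & $t\times n^{O(r)}$\\
\hline
Abasi et al.~\cite{abm} & $\theta^{-1-o(1)}\ln n$ & $0$ & $\poly(1/\theta)\times n\ln n$\\
\hline
Abasi~\cite{abasi} & $O(r^{11}(4s)^{r+7}\ln n)$ & $\Omega\Big(\frac{t}{(r+1)r^r\binom{w}{r}}\Big)$ & $\poly(t)\times n\ln n$\\
\hline
Bui et al.~\cite{bui} & $O\Big((e+1)Fd\ln\frac nd\cdot\frac{d^2\ln^2n}{\sfW^2(d\ln n)}\Big)$ & $e$ & $t\times\poly(d,\ln n)$\\
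\hline
\textbf{Theorem~\ref{thr:main}} & $((2+\epsilon)e+O_\epsilon(w\ln n))/\theta$ & $e$ & $t\times\poly(w,\ln n)$\\
\hline
\textbf{Theorem~\ref{thr:lower}} (lower bound) & $(2e+1)(1-w^2/n)/\theta$ & $e$ & any\\
\hline
\end{tabular}}
\end{table}

Let $r\le d/2$ and $n\ge d^2$, so that $1/\theta\le F$. We improve the number of tests in~\cite[Theorem 4 and Corollary 1]{bui} in three ways. The factor $d^2\ln^2n/\sfW^2(d\ln n)$ disappears. The number of errors is added to $w\ln n$ instead of multiplying it. Finally, $F$ is replaced by $1/\theta$, which can be far smaller: for $r=s$ and $d=r^2$, we have $F\ge r^r$ and $1/\theta<4^r$.

Compared with~\cite{abm,abasi}, the decoding time is polylogarithmic in $n$, and the fraction of errors is optimal. The fraction guaranteed in~\cite{abasi} is roughly $r^{-r}$ times the optimum. For $r=1$, our bound is $O(d^2\ln n+de)$, an order at which fast decoding is well studied~\cite{inr,npr,cn}. The advance is for $r\ge2$. Work on random hypergraphs, such as~\cite{art,pham}, gives average-case guarantees and is not comparable.

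The result has three limitations. First, our matrix is drawn at random, whereas that of~\cite{abm} is deterministic. Second, we do not optimize the polynomial in the decoding time, and its degree in $d$ is higher than in~\cite{bui}. Third, for $e=0$ and large $n$, a factor $O(\sqrt\rho\ln(1/\theta))$ separates our bound from the lower bound for disjunct matrices in~\cite{swz}. This is the known gap for disjunct matrices themselves, and we do not close it.

\subsection{Applications}
\label{sub:apps}

The model describes sets of molecules that jointly cause a reaction~\cite{torney}, and sets of genes that jointly cause a disease~\cite{bui}. For hidden hypergraphs with $s$ edges of size at most $r$, take $d=\min\{rs,n\}$. For fixed $r$, our scheme then learns the hypergraph from $O(s^{r+1}\ln n+s^re)$ queries, of which $e$ may be answered wrongly, without scanning the $n$ vertices.

\section{Preliminaries}
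\label{sec:pre}

\subsection{Notation}

The items form the set $[n]=\{1,\ldots,n\}$. We write $A+v$ for $A\cup\{v\}$ and $A-v$ for $A\setminus\{v\}$. An \emph{antichain} is a family of sets in which no member contains another. For $0<p<1$, we put $q=1-p$. A \emph{$p$-random} subset contains each element independently with probability $p$. The letter $e$ always denotes the number of errors. Arithmetic on numbers of $O(\ln(nt))$ bits has unit cost.

\subsection{Measurement matrix and disjunct matrices}

The rows of a binary $t\times n$ measurement matrix $\cT$ are the tests, which we identify with subsets of $[n]$. A \emph{cell} is a pair $(A,B)$ of disjoint sets of items. A test \emph{lies in} this cell if it contains $A$ and misses $B$. The matrix is \emph{$(b,a;z]$-disjunct} if at least $z$ tests lie in every cell with $|A|=a$ and $|B|=b$.

We use list recovery of Reed--Solomon codes in the following form.

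\begin{theorem}[\cite{sudan,rr}]
\label{thr:sudan}
Given $P$ distinct points of $\bF_Q^2$ and an integer $1\le k\le P$, one can list, deterministically and in time $\poly(P,Q)$, all polynomials of degree at most $k$ whose graphs contain more than $2\sqrt{kP}$ of the points.
\end{theorem}

\subsection{Monotone functions}
\label{sub:mono}

Let $g$ be a non-constant monotone Boolean function on the subsets of a finite set $V$. Its \emph{terms} are the minimal sets on which it equals $1$. For a $p$-random $X\subseteq V$, define
\begin{gather*}
\alpha=\Pr[g(X)=1],\qquad \beta=1-\alpha,\qquad I_v=\Pr[g(X+v)\ne g(X-v)],\\
J=\max_{v\in V}I_v,\qquad \kappa=\alpha\beta/J .
\end{gather*}
The number $I_v$ is the \emph{influence} of $v$. The following facts hold for all $0<p<1$:
\begin{align}
\bE[g(X)(\one_{v\in X}-p)]&=pqI_v, \label{eqn:corr}\\
\alpha\beta&\le pq\textstyle\sum_vI_v, \label{eqn:poincare}\\
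\alpha\log_p\alpha&\le p\textstyle\sum_vI_v, \label{eqn:iso}\\
\beta&\ge\textstyle\prod_{T\text{ a term}}(1-p^{|T|}). \label{eqn:harris}
\end{align}
Identity~\eqref{eqn:corr} follows by conditioning on $X-v$. The other three are the Poincar\'e inequality~\cite{odonnell}, the biased edge-isoperimetric inequality~\cite[Theorem 1.6]{ekl}, and a case of Harris's inequality~\cite{harris}.

The \emph{dual} of $g$ is $g^*(X)=1-g(V\setminus X)$. Its terms are the minimal sets that meet every term of $g$. Replacing $(g,p)$ by $(g^*,q)$ exchanges $\alpha$ with $\beta$ and preserves all influences.

\section{Problem definitions}
\label{sec:def}

\begin{definition}[CCmplxGT]
\label{def:classical}
Let $1\le r\le d\le n$ and $1\le s\le\infty$. An instance is an antichain $D$ of at most $s$ non-empty subsets of $[n]$, each of size at most $r$, whose union $D'$ has at most $d$ items. A test is positive if and only if it contains a member of $D$.
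\end{definition}

\begin{definition}[GCmplxGT]
\label{def:general}
Let $1\le u\le d\le n$. An instance is an antichain of sets $D_1,D_2,\ldots\subseteq[n]$ whose union has at most $d$ items, with thresholds $1\le u_a\le\min\{u,|D_a|\}$. A test is positive if and only if, for some $a$, it has at least $u_a$ items of $D_a$.
\end{definition}

The decoder sees the \emph{reported} outcomes, which differ from the true ones in at most $e$ positions.

We assume $w\ge2$, which excludes only the search for a single item. Replacing $d$ by $\min\{d,rs\}$ does not change~\eqref{eqn:param}. Nor does replacing $s$ by $\infty$ when $s>d$. So in constructing a scheme we may assume that $d\le w^2$, and that $s\le d$ or $s=\infty$. We distinguish
\[
\text{Case I: } w=r+s-1,\qquad\qquad \text{Case II: } w=d<r+s-1 .
\]

The density of our tests is
\[
p=\begin{cases} r/w&\text{if } r\le w/2,\\ 1-s/w&\text{if } s\le w/2,\\ 1/2&\text{otherwise.}\end{cases}
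\]
The first two conditions exclude each other because $r+s>w$. We have $\min\{p,q\}=\rho/w\ge1/w$. Put
\[
\omega=\max\{p,q\},\qquad \lambda=\theta/\min\{p,q\}\ge2\theta .
\]
A cell $(A,B)$ is \emph{admissible} if $|A|\le r$, $|B|\le s$ and $|A|+|B|\le w$.

\section{Review of Bui et al.'s scheme}
\label{sec:review}

The scheme of~\cite{bui} starts with a $(d-r,r;2e+1]$-disjunct matrix, whose rows serve to isolate single complexes. Each row is refined by a fast-decodable $d$-disjunct matrix and its complement, so that an isolated complex can be read off. A complex is accepted when it is read more than $e$ times. Thus every row is paid for many times, while one error can spoil all the tests derived from it.

We never isolate a complex. We grow a decision tree and use the same tests at every depth. The tree first branches on items of complexes already found, as adaptive algorithms do~\cite{abm14}. When it needs a new item, it takes one whose presence correlates best with the outcomes in the current cell. By~\eqref{eqn:corr}, this amounts to branching on an influential variable, a familiar rule in decision tree learning~\cite{blt}. To find that item quickly, we concatenate a Reed--Solomon code with independent random inner matrices, following Indyk, Ngo and Rudra~\cite{inr}. Hashing the items also appears in~\cite{abm}.

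The new work is to show that the correlation rule is right for all instances at once, with only $O(w\ln n/\theta)$ tests and up to the optimal fraction of errors. A direct union bound is too weak, since an instance may take far more than $w\ln n$ bits to describe. We prove that functions with long descriptions have correspondingly large influences (Lemmas~\ref{lem:caseI} and~\ref{lem:count}).

\section{Proposed scheme for non-adaptive classical complex group testing}
\label{sec:classical}

\subsection{Encoding procedure}
\label{sub:enc}

Fix $\epsilon>0$. Choose $\gamma$ so that $1/\gamma$ is an integer, $1/\gamma\ge64$, and
\[
\frac{2}{(1-12\gamma)(1-\gamma)}\le2+\epsilon .
\]
Let $C$ be a sufficiently large constant depending only on $\gamma$, and put
\[
\bar t=\frac1\theta\Big(\frac{2e}{1-12\gamma}+Cw\ln n\Big).
\]

The tests are arranged in \emph{levels} $i=0,\ldots,L$, where $L=\lfloor\ln(1/\theta)\rfloor$ in Case~I and $L=0$ in Case~II. Higher levels have fewer tests but distinguish larger sets of items. Put $M_i=(i+1)w/\gamma$. Let $Q$ be the least prime that is at least $2^{4/\gamma}M_L^4\lceil\log_2n\rceil^2$, and set
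\begin{gather*}
k=\lceil\ln n/\ln Q\rceil,\qquad N_i=M_ik/\gamma^2,\qquad \tau_i=\lceil\gamma^i\bar t/N_i\rceil,\\
t_i=N_i\tau_i,\qquad x_i=\gamma^{-2i}.
\end{gather*}
Note that $N_i\le Q$ and that $\gamma N_i$ is an integer. Item $v$ is represented by the polynomial $P_v\in\bF_Q[z]$ of degree less than $k$ whose coefficients are the base-$Q$ digits of $v-1$.

For level $i$, choose $N_i$ distinct points $\xi\in\bF_Q$ uniformly at random. Each point gives a \emph{block} of $\tau_i$ tests. For each test in block $\xi$, draw a $p$-random set $Y\subseteq\bF_Q$, independently of all other choices, and let the test be
\begin{equation}
\label{eqn:test}
\{v\in[n]:P_v(\xi)\in Y\}.
\end{equation}
We call $P_v(\xi)$ the \emph{symbol} of $v$ in block $\xi$. The matrix $\cT$ consists of the tests of all levels. It is stored as the list of the points $\xi$ and the sets $Y$.

\subsection{Decoding procedure}
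\label{sub:dec}

Fix a cell $(A,B)$ and a block $\xi$. For $c\in\{0,1\}$ and $\sigma\in\bF_Q$, define
\begin{equation}
\label{eqn:stat}
Z^c_\xi(\sigma)=\frac1\omega\sum(y-c)(\one_{\sigma\in Y}-p),\qquad
\Delta_\xi=\sum(2y-1).
\end{equation}
Both sums run over the tests of block $\xi$ that lie in $(A,B)$, and $y\in\{0,1\}$ is the reported outcome. Given one number for each block of level $i$, let $\trim$ be their sum after the $2\gamma N_i$ largest and the $2\gamma N_i$ smallest have been discarded.

Algorithm~\ref{alg:dec} maintains the family $K$ of complexes found so far. A \emph{known pivot} for $(A,B)$ is an item outside $A\cup B$ that belongs to some $S\in K$. When $s<\infty$, we also require $S\cap B=\emptyset$.

\begin{algorithm}[t]
\caption{Decoding procedure for CCmplxGT}
\label{alg:dec}
\textbf{Input:} The reported outcomes and the description of $\cT$.\\
\textbf{Output:} The positive complexes.
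\begin{algorithmic}[1]
\State Set $K=\emptyset$, run $\Explore(\emptyset,\emptyset)$, and output $K$.
\Statex
\Statex \textbf{Procedure} $\Explore(A,B)$
\State \textbf{if} $|A|>r$, or $A$ contains a member of $K$, or at most $e$ tests in $(A,B)$ are reported positive \textbf{then return}. \label{st:stop}
\If{there is a known pivot} let $v$ be one. \label{st:pivot}
\ElsIf{at most $e$ tests in $(A,B)$ are reported negative} \label{st:neg}
\State Add $A$ to $K$ and \textbf{return}.
\Else{} $v=\Find(A,B)$.
\EndIf
\State Run $\Explore(A,B+v)$, and then $\Explore(A+v,B)$. \label{st:branch}
\Statex
\Statex \textbf{Procedure} $\Find(A,B)$
\For{$i=L$ down to $0$, using only the blocks of level $i$,}
\State Set $c=1$ if $\trim_\xi\,\Delta_\xi>0$, and $c=0$ otherwise. \label{st:c}
\State In each block $\xi$, keep $M_i$ symbols $\sigma$ with the largest values $Z^c_\xi(\sigma)$.
\State List the items $v\notin A\cup B$ whose symbols are kept in at least $8\gamma N_i$ blocks. \label{st:list}
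\State For each listed $v$, compute $\score(v)=\trim_\xi\,Z^c_\xi(P_v(\xi))$.
\State \textbf{if} some score exceeds $\theta x_it_i/2$ \textbf{then return} a listed item of largest score.
\EndFor
\end{algorithmic}
\end{algorithm}

The subtraction of $c$ makes the sum $Z^c_\xi$ run over the rarer outcome, which keeps its variance small. Trimming removes the effect of the few blocks in which two of the items involved share a symbol.

\subsection{Decoding complexity}

\begin{theorem}
\label{thr:main}
Fix $\epsilon>0$. Let $n,d,r,s$ be as in Definition~\ref{def:classical} with $w\ge2$, and let $e\ge0$ be an integer. The matrix $\cT$ has
\[
t\le\frac{(2+\epsilon)e+O_\epsilon(w\ln n)}{\theta}
\]
rows, and its description can be sampled in expected time $t\times\poly(w,\ln n)$. With probability at least $1-1/n$, it has the following property. For every instance $D$ and every set of at most $e$ erroneous outcomes, Algorithm~\ref{alg:dec} outputs $D$ in time $t\times\poly(w,\ln n)$. The degree of the polynomial is an absolute constant.
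\end{theorem}

The dependence on $e$ cannot be improved.

\begin{theorem}
\label{thr:lower}
Let $w\ge2$. If a matrix with $t$ rows determines every instance of CCmplxGT in the presence of up to $e$ errors, then $t\ge(2e+1)(1-w^2/n)/\theta$.
\end{theorem}

Theorem~\ref{thr:lower} combines two known arguments: the necessity of disjunctness~\cite{duhwang} and the fractional covering bound~\cite{engel,hm}. Both theorems are proved in Appendix~\ref{app:classical}.

\subsection{Instantiations of decoding complexity}

Taking $s=\infty$ gives a bound in the parameters of~\cite{bui}.

\begin{corollary}
\label{cor:junta}
Let $r\le d/2$. Any number of positive complexes can be identified despite $e$ errors with
\[
t=O\Big(\Big(\frac dr\Big)^r\Big(\frac d{d-r}\Big)^{d-r}(e+d\ln n)\Big)
\]
tests, in time $t\times\poly(d,\ln n)$.
\end{corollary}

Together, the two theorems determine the optimal number of tests once $e\ge w\ln n$.

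\begin{corollary}
\label{cor:opt}
Let $t^*$ be the least number of tests of any scheme for CCmplxGT that corrects $e$ errors.
\begin{enumerate}
\item If $n\ge2w^2$ and $e\ge w\ln n$, then $t^*=\Theta(e/\theta)$.
\item If $n/w^2\to\infty$ and $e/(w\ln n)\to\infty$, then $t^*=(2+o(1))e/\theta$.
\end{enumerate}
A scheme with decoding time $t\times\poly(w,\ln n)$ attains $t^*$ up to a constant factor in the first case, and up to any fixed factor greater than $1$ in the second.
\end{corollary}

\begin{remark}
The restriction $r\le d/2$ is also needed in the corollaries of~\cite{bui}. Their matrix does not depend on $s$, and for $r=d-1$ their bound is polynomial in $d$ and $\ln n$. Theorem~\ref{thr:lower} requires $\Omega(2^d)$ tests there when $s=d$ and $n\ge2d^2$. The reason is that a $(d-r,r;z]$-disjunct matrix need not isolate a complex with fewer than $r$ items.
\end{remark}

\section{Proposed scheme for non-adaptive generalized complex group testing}
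\label{sec:general}

\subsection{Encoding and decoding procedures}

The outcomes of a GCmplxGT instance do not always determine its complexes. With all thresholds equal to $1$, the families $\{\{1,2\},\{3,4\}\}$ and $\{\{1,3\},\{2,4\}\}$ agree on every test. So the identification claimed in~\cite[Theorem 5]{bui} needs an extra hypothesis.

What tests can reveal is the family $D^{\min}$ of minimal positive pools: two instances agree on all tests if and only if they have the same $D^{\min}$. We recover it by running the scheme of Section~\ref{sec:classical} with $r=u$ and $s=\infty$.

\subsection{Decoding complexity}

\begin{theorem}
\label{thr:general}
Fix $\epsilon>0$ and let $d\ge2$. Define $\theta$ by~\eqref{eqn:param} with $w=d$ and $\rho=\min\{u,d/2\}$. There is a matrix with $t\le((2+\epsilon)e+O_\epsilon(d\ln n))/\theta$ rows from which $D^{\min}$ is recovered, for every instance of GCmplxGT and despite $e$ errors, in time $t\times\poly(d,\ln n)$. If the complexes are pairwise disjoint and all $u_a\ge2$, then the complexes and their thresholds are recovered as well. Recovering $D^{\min}$ for all instances requires $(2e+1)(1-d^2/n)/\theta$ tests.
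\end{theorem}

The proof is in Appendix~\ref{app:general}.

\appendix

\section{Omitted proofs in Section~\ref{sec:classical}}
\label{app:classical}

We first bound the influences of the functions that $\Find$ can encounter. We then show that $\cT$ has three properties with high probability, and deduce correctness from them. Implied constants may depend on $\gamma$, but not on $C$ until $C$ is fixed at the end of Section~\ref{app:matrix}.

\subsection{Influences}
\label{app:influence}

\begin{lemma}
\label{lem:mass}
Let $a,b\ge0$ be integers.
\begin{enumerate}
\item[(a)] Suppose $a+b\le w$. Then $p^aq^b\ge\theta$ if $p\le1/2$ and $a\le r$, and also if $p\ge1/2$ and $b\le s$.
\item[(b)] If $a\le r-1$, $b\le s-1$ and $a+b\le w-1$, then $p^aq^b\ge\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p=1/2$, then $\theta=2^{-w}$. If $p<1/2$ and $a\le r$, then $p^aq^b\ge p^aq^{w-a}\ge p^rq^{w-r}=\theta$. The case $p>1/2$ is symmetric. For (b), apply (a) to both $(a+1,b)$ and $(a,b+1)$. \qed
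\end{proof}

A \emph{state} is a triple $(A,B,E)$ with the following properties. The pair $(A,B)$ is a cell, and $E$ is a non-empty antichain of non-empty subsets of $[n]\setminus(A\cup B)$. Writing $V=\bigcup E$ and $R=A\cup B\cup V$, we require
\[
|A|+|T|\le r\ \text{ for all }T\in E,\qquad |B|+|E|\le s,\qquad |R|\le d .
\]
Let $g$ be the monotone function on $V$ whose terms are the members of $E$. Define $\alpha,\beta,J,\kappa$ as in Section~\ref{sub:mono}, and fix $v^*\in V$ with $I_{v^*}=J$. Put
\[
\mu=p^{|A|}q^{|B|},\qquad x=\mu J/\lambda .
\]
The number $x$ measures the strength of the signal carried by $v^*$.

\begin{lemma}
\label{lem:basic}
In every state, each $T\in E$ satisfies
\begin{equation}
\label{eqn:hybrid}
\beta\le Jp^{1-|T|}(1-p^{|T|}).
\end{equation}
Moreover, $x\ge1$ and $\kappa\le x$.
\end{lemma}

\begin{proof}
Write $T=\{v_1,\ldots,v_h\}$, and let $\alpha_j$ be the probability that $g(X)=1$ given $v_1,\ldots,v_j\in X$. Thus $\alpha_0=\alpha$ and $\alpha_h=1$. The difference $\alpha_j-\alpha_{j-1}$ is $q$ times the probability that $g(X+v_j)\ne g(X-v_j)$ given $v_1,\ldots,v_{j-1}\in X$. It is therefore at most $qJp^{1-j}$. Summing over $j$ gives~\eqref{eqn:hybrid}. The same argument for the dual shows that every set $H\subseteq V$ meeting all terms satisfies
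\begin{equation}
\label{eqn:hybriddual}
\alpha\le Jq^{1-|H|}.
\end{equation}

Fix $v\in T$. Form a set $U$ by choosing one item of $T'\setminus T$ for each other term $T'$. Then $|U|\le|E|-1$ and $|A|+|B|+|T|+|U|\le d$. Lemma~\ref{lem:mass}(b) applies with $a=|A|+|T|-1$ and $b=|B|+|U|$, since $a+b\le\min\{d-1,r+s-2\}$. It gives
\[
p^{|T|-1}q^{|U|}\ge\lambda/\mu .
\]
If $X$ contains $T-v$ and misses $U$, then $g(X+v)\ne g(X-v)$. Hence $J\ge\lambda/\mu$, that is, $x\ge1$.

The set $U+v$ meets all terms. Multiplying~\eqref{eqn:hybrid} by~\eqref{eqn:hybriddual} with $H=U+v$ gives
\[
\alpha\beta\le J^2p^{1-|T|}q^{-|U|}\le J^2\mu/\lambda=Jx .
\]
So $\kappa\le x$. \qed
\end{proof}

In Case~I, the signal is exponentially large in the length of the description.

\begin{lemma}
\label{lem:caseI}
In Case~I, every state satisfies
\[
\kappa\le1+\log_2x,\qquad \sum_{T\in E}|T|\le w(3+2\log_2x).
\]
\end{lemma}

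\begin{proof}
Let $h$ be the number of terms of size at least $2$, and fix any term $T$. By~\eqref{eqn:hybrid} and~\eqref{eqn:harris},
\[
J\ge p^{|T|-1}\prod_{T'\ne T}(1-p^{|T'|})\ge p^{|T|-1}q^{|E|-1}(1+p)^{h-1}.
\]
Therefore $\mu J\ge p^{r-1}q^{s-1}(1+p)^{h-1}$. In Case~I, Lemma~\ref{lem:mass}(b) gives $p^{r-1}q^{s-1}\ge\lambda$, so $x\ge(1+p)^{h-1}$. Since $\log_2(1+p)\ge p$ and $x\ge1$, it follows that
\[
ph\le1+\log_2x .
\]
We have $s\le w$ and $r\le2pw$. The total size of the terms is thus at most $s+rh\le w+2w(1+\log_2x)$.

If some term is a singleton, then~\eqref{eqn:hybrid} gives $\beta\le J$, so $\kappa\le1$. Otherwise, a union bound and~\eqref{eqn:hybrid} give $\alpha\beta\le\sum_Tp^{|T|}\beta\le hpJ$. So $\kappa\le ph$. \qed
\end{proof}

In Case~II, the number of terms can be exponential in $d$, and we count the functions instead.

\begin{lemma}
\label{lem:count}
Let $0<p\le1/2$, $1\le j\le m$, $0<\eta\le p^{j-1}q^{m-j}$ and $y\ge1$. Consider the non-constant monotone functions on a fixed $m$-element set whose terms have size at most $j$ and which satisfy $J/\eta\le y(1+\kappa)$. Their number is $\exp(O(ym\ln(2m/p)))$.
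\end{lemma}

\begin{proof}
Put $x=J/\eta$. Let $\cU$ be the family of all subsets of size at most $j$. A $p$-random $X$ equals each member of $\cU$ with probability at least $p\eta$, so
\[
|\cU|\le\frac1{p\eta}=\frac x{pJ}.
\]
For each term $T\ni v$, the event $X-v=T-v$ has probability at least $\eta$ and implies $g(X+v)\ne g(X-v)$. So $v$ lies in at most $x$ terms, and the terms have total size at most $xm$.

A family of non-empty sets of total size at most $\ell$ can be written as a list of elements, with the last element of each set marked. There are thus at most $(2m+1)^\ell$ such families. If $\kappa\le16$, then $xm\le17ym$, so the number of these functions is within the claimed bound.

Now let $\kappa>16$. Then $x\le2\kappa y$, and $\kappa\le pm$ by~\eqref{eqn:poincare}. Apply~\eqref{eqn:iso} to $g$ and to its dual, using $\sum_vI_v\le m\alpha\beta/\kappa$ and $q\ln(1/q)\le p$. This gives
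\begin{equation}
\label{eqn:thick}
\ln\frac1\alpha\le\frac{pm}{\kappa}\ln\frac1p,\qquad \ln\frac1\beta\le\frac{pm}{\kappa}.
\end{equation}
Call a term \emph{short} if its size is at most $pm/2$, and \emph{long} otherwise.

\emph{Short terms.} By the Chernoff bound, $\Pr[|X|\le pm/2]\le\exp(-pm/8)<1/2$. By monotonicity, the fraction of $i$-element sets on which $g=1$ is non-decreasing in $i$. For $i\le pm/2$, this fraction is therefore at most $\alpha/\Pr[|X|\ge i]\le2\alpha$. So $X$ is a short term with probability at most $2\alpha\exp(-pm/8)$, and there are at most $2\alpha\exp(-pm/8)/(p\eta)$ short terms. Since $\alpha/\eta=\kappa x/\beta$, and $1/\beta\le\exp(pm/16)$ by~\eqref{eqn:thick}, their total size is at most
\[
\frac{m\kappa x}{\beta}\exp\Big(-\frac{pm}8\Big)
\le m\kappa x\exp\Big(-\frac{pm}{16}\Big)
\le2ym\kappa^2\exp\Big(-\frac{\kappa}{16}\Big)=O(ym).
\]
Hence there are $(2m+1)^{O(ym)}$ possibilities for the family of short terms.

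\emph{Long terms.} Their number $h$ is at most $2x/p$. Also
\[
\binom{|\cU|}{h}J^h\le(1+J)^{|\cU|}\le\exp(x/p).
\]
By~\eqref{eqn:thick} and $J=\alpha\beta/\kappa$, we have $\ln(1/J)\le\ln m+(pm/\kappa)(1+\ln(1/p))$. Using $x/p\le2y\kappa/p\le2ym$, we obtain
\[
\ln\binom{|\cU|}{h}\le\frac xp\Big(1+2\ln\frac1J\Big)
\le2ym(1+2\ln m)+4ym\Big(1+\ln\frac1p\Big).
\]
The right side does not depend on $g$, and $h$ takes at most $2^m+1$ values. So there are $\exp(O(ym\ln(2m/p)))$ possibilities for the family of long terms. The two families together determine $g$. \qed
\end{proof}

\begin{lemma}
\label{lem:caseII}
In Case~II, for every $y\ge1$, at most $n^{O(yw)}$ states satisfy $x/(1+\kappa)\le y$.
\end{lemma}

\begin{proof}
There are at most $(3n+1)^w$ choices of $(A,B,V)$. Fix one, and put $m=|V|$ and $\eta=\lambda/\mu$, so that $x=J/\eta$.

If $p\le1/2$, take $j=\min\{r-|A|,m\}$. Lemma~\ref{lem:mass}(a) gives $\mu p^jq^{m-j}\ge\theta$, that is, $\eta\le p^{j-1}q^{m-j}$. So Lemma~\ref{lem:count} applies to $g$.

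If $p>1/2$, take $j=\min\{s-|B|,m\}$. A minimal set meeting all members of $E$ has at most $|E|$ elements, so the terms of $g^*$ have size at most $j$. Lemma~\ref{lem:mass}(a) gives $\eta\le q^{j-1}p^{m-j}$. So Lemma~\ref{lem:count} applies to $g^*$ with bias $q$.

In both cases the bound is $n^{O(yw)}$, because $m$ and $1/\min\{p,q\}$ are at most $w\le n$. \qed
\end{proof}

\subsection{Properties of the measurement matrix}
\label{app:matrix}

For a state, let $i^*$ be the largest $i\le L$ with $x_i\le x$. It exists because $x\ge1=x_0$. The levels $i\ge i^*$ are said to \emph{cover} the state.

Suppose that level $i$ covers the state. In Case~I we have $x<x_{i+1}$. For $i^*=L$, this holds because $x\le1/\theta<x_{L+1}$. Since $|A|+|B|<w$ and $1/\gamma\ge64$, Lemma~\ref{lem:caseI} gives
\begin{equation}
\label{eqn:size}
|R|\le|A|+|B|+\sum_{T\in E}|T|\le8(i+1)w\log_2(1/\gamma)<M_i,
\qquad 1+\kappa=O(i+1).
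\end{equation}
In Case~II, $|R|\le w<M_0$. So $|R|<M_i$ in both cases.

For a state and a level $i$ covering it, put
\[
\hat x=\max\{x,x_i\},\qquad \phi=\frac{\hat x}{1+\kappa}.
\]
Call $c\in\{0,1\}$ \emph{suitable} if $\mu\Pr[g\ne c]\le8\lambda(1+\kappa)\hat x$. Let $\tilde Z^c_\xi$ and $\tilde\Delta_\xi$ be the sums~\eqref{eqn:stat} with each outcome $y$ replaced by the value of $g$ on the intersection of the test with $V$.

A block \emph{separates} a set of items if their symbols in it are distinct. A block $\xi$ of level $i$ is \emph{typical} if it separates $R$ and the following hold for both values of $c$.
\begin{itemize}
\item If $c$ is suitable, then $\tilde Z^c_\xi(P_{v^*}(\xi))\ge(x-\gamma\hat x)\theta\tau_i$, and $\tilde Z^c_\xi(\sigma)\le\gamma\hat x\theta\tau_i$ for every $\sigma$ that is not the symbol of an item of $R$.
\item If $c$ is not suitable, then $(1-2c)\tilde\Delta_\xi\ge8\hat x\theta\tau_i$.
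\end{itemize}

\begin{lemma}
\label{lem:block}
If block $\xi$ separates $R$, then the probability over its sets $Y$ that it is not typical is at most $2Q\exp(-\gamma^2\theta\tau_i\phi/40)$.
\end{lemma}

\begin{proof}
Each test of the block meets $R$ in a $p$-random subset, and the tests are independent. We use Bernstein's inequality in the following form. Let $G_1,\ldots,G_\tau$ be independent copies of a variable $G$ with $|G|\le1$ and $\bE G^2\le\nu$. Then their sum deviates from its mean by at least $\tau\delta$ in a given direction with probability at most $\exp(-\tau\delta^2/(2\nu+4\delta/3))$.

Let $c$ be suitable, and let $G$ be the contribution of one test to $\tilde Z^c_\xi(\sigma)$. Then $|G|\le1$. If $\sigma$ is not the symbol of an item of $R$, then $\bE G=0$ by independence. If $\sigma=P_{v^*}(\xi)$, then $\bE G=\mu pqJ/\omega=\theta x$ by~\eqref{eqn:corr}. The identity
\[
(\one_{\sigma\in Y}-p)^2=pq+(q-p)(\one_{\sigma\in Y}-p)
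\]
and~\eqref{eqn:corr} show that, in both cases,
\[
\bE G^2\le\frac{pq}{\omega^2}\,\mu(\Pr[g\ne c]+J)
\le\frac{2\theta}{\lambda}\big(8\lambda(1+\kappa)\hat x+\lambda x\big)
\le18\theta(1+\kappa)\hat x .
\]
With $\delta=\gamma\theta\hat x$, each of the at most $Q$ required inequalities fails with probability at most $\exp(-\gamma^2\theta\tau_i\phi/40)$.

Let $c$ be unsuitable. Then $\mu>8\lambda\hat x\ge16\theta\hat x$. Also $\mu\Pr[g\ne c]>8\lambda\kappa x=8\mu\alpha\beta$, so $\Pr[g=c]<1/8$. The contribution of one test to $(1-2c)\tilde\Delta_\xi$ has mean greater than $3\mu/4$ and second moment $\mu$. Take $\delta=\mu/4$. The sum is at least $\mu\tau_i/2\ge8\hat x\theta\tau_i$, except with probability $\exp(-\mu\tau_i/40)$. This is smaller than the previous bound. A union bound over both values of $c$ completes the proof. \qed
\end{proof}

\begin{lemma}
\label{lem:good}
If $C$ is large enough, then with probability at least $1-1/n$ all of the following hold.
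\begin{enumerate}
\item[(G1)] For each level $i$ and each set of at most $M_i$ items, fewer than $\gamma N_i$ blocks of level $i$ fail to separate the set.
\item[(G2)] More than $2e$ tests lie in each admissible cell.
\item[(G3)] For each state and each level $i$ covering it, fewer than $\gamma N_i$ blocks of level $i$ separate $R$ without being typical.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) Two distinct polynomials $P_v$ agree in fewer than $k$ points. So at most $M_i^2k\le\sqrt Q$ points of $\bF_Q$ fail to separate a given set. Since $Q\ge2^{4/\gamma}$ and $Q^k\ge n$, the probability that at least $\gamma N_i$ of the chosen points fail is at most
\[
2^{N_i}Q^{-\gamma N_i/2}\le Q^{-\gamma N_i/4}\le n^{-16M_i}.
\]
There are at most $n^{2M_i}$ sets, so (G1) fails with probability at most $\sum_in^{-14M_i}\le n^{-4}$. From now on, fix points $\xi$ that satisfy (G1).

(G2) Let $(A,B)$ be admissible. At least $(1-\gamma)\bar t$ tests of level $0$ belong to blocks that separate $A\cup B$. By Lemma~\ref{lem:mass}(a), each lies in the cell independently with probability at least $\theta$. By the Chernoff bound, at least $(1-\gamma)^2\theta\bar t>2e$ of them do, except with probability $n^{-\Omega(Cw)}$. There are at most $(2n+1)^w$ admissible cells. So for large $C$, (G2) fails with probability at most $n^{-4}$.

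(G3) The blocks are independent. By Lemma~\ref{lem:block}, the condition fails for a given state and level with probability at most
\begin{equation}
\label{eqn:fail}
2^{N_i}(2Q)^{\gamma N_i}\exp(-\gamma^3\theta t_i\phi/40)
\le n^{O(M_i)}\exp(-\gamma^3\theta t_i\phi/40).
\end{equation}
Here we used $k\ln Q\le\ln n+\ln Q=O(\ln n)$, which holds because $L\le w\le n$.

In Case~I, we have $t_i\hat x\ge\gamma^{-i}\bar t\ge(i+1)^2\bar t$. With~\eqref{eqn:size}, this gives $\theta t_i\phi=\Omega(CM_i\ln n)$. By~\eqref{eqn:size}, level $i$ covers only $n^{O(M_i)}$ states, since each can be written as a list of fewer than $M_i$ items with markers. For large $C$, the total failure probability is at most $\sum_in^{-4M_i}\le n^{-4}$.

In Case~II, only level $0$ exists and $\hat x=x$. Lemma~\ref{lem:basic} gives $\phi\ge1/2$. For $y=1,4,16,\ldots$, consider the states with $y/4\le\phi\le y$. There are $n^{O(yw)}$ of them by Lemma~\ref{lem:caseII}. For each, \eqref{eqn:fail} is at most $n^{O(w)-\Omega(Cyw)}$. For large $C$, the total failure probability is at most $\sum_yn^{-4yw}\le n^{-4}$.

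Finally, $3n^{-4}\le1/n$. \qed
\end{proof}

\subsection{Correctness of the decoding procedure}
\label{app:correct}

Assume (G1)--(G3). Fix any instance $D$ and any set of at most $e$ errors. The rest of the argument is deterministic.

\begin{lemma}
\label{lem:find}
Let $(A,B,E)$ be a state. Suppose that the true outcome of every test in $(A,B)$ is the value of $g$ on its intersection with $V$. Then $\Find(A,B)$ returns an item of $V$.
\end{lemma}

\begin{proof}
We use two properties of $\trim$ at level $i$. First, if at most $2\gamma N_i$ entries exceed $h$, then $\trim\le(1-4\gamma)N_ih$, and likewise for lower bounds. Second, changing one entry by $\delta$ changes $\trim$ by at most $|\delta|$. Indeed, all order statistics move in the same direction, and their total moves by $\delta$.

Consider a level $i\ge i^*$, and put $W=\theta\hat xt_i$. Since $\hat xt_i\ge\bar t$,
\begin{equation}
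\label{eqn:errors}
e\le(1/2-6\gamma)W .
\end{equation}
An error affects only its own block. There it changes each $Z^c_\xi(\sigma)$ by at most $1$, and $\Delta_\xi$ by at most $2$. By (G1) and (G3), fewer than $2\gamma N_i$ blocks are not typical.

\emph{The chosen $c$ is suitable.} If a value $c$ is unsuitable, then
\[
(1-2c)\,\trim_\xi\,\Delta_\xi\ge8(1-4\gamma)W-2e>0 .
\]
So Step~\ref{st:c} does not choose it.

\emph{Items outside $R$ have low scores.} Let $v\notin R$, so that $|R+v|\le M_i$. By (G1) and (G3), all but fewer than $2\gamma N_i$ blocks both separate $R+v$ and are typical. Hence
\begin{equation}
\label{eqn:low}
\score(v)\le\gamma W+e<W/2 .
\end{equation}
If $i>i^*$, then $\hat x=x_i$, and the acceptance threshold equals $W/2$. Items of $A\cup B$ are never listed. So any item returned at such a level belongs to $V$.

\emph{Level $i^*$ succeeds if it is reached.} Here $\hat x=x$, and the threshold is at most $W/2$. By~\eqref{eqn:errors},
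\[
\score(v^*)\ge(1-4\gamma)(1-\gamma)W-e>W/2 .
\]
In view of~\eqref{eqn:low}, it remains to show that $v^*$ is listed.

In a typical block, $\tilde Z^c_\xi$ is larger at the symbol of $v^*$ than at every symbol not used by $R$, by at least $(1-2\gamma)W/N_i$. If the block has fewer than $(1/2-\gamma)W/N_i$ errors, this gap remains positive for $Z^c_\xi$. The symbol of $v^*$ is then kept, because $|R|<M_i$. By~\eqref{eqn:errors}, the number of blocks with at least $(1/2-\gamma)W/N_i$ errors is at most
\[
\frac{1-12\gamma}{1-2\gamma}N_i\le(1-10\gamma)N_i .
\]
Removing these and the non-typical blocks leaves more than $8\gamma N_i$ blocks. So $v^*$ is listed. \qed
\end{proof}

Call a complex \emph{alive} in $(A,B)$ if it misses $B$. We claim that at every call of $\Explore(A,B)$:
\begin{enumerate}
\item[(i)] $A\cup B\subseteq D'$, and the number of alive complexes plus $|B|$ is at most $s$;
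\item[(ii)] $K\subseteq D$, and $K$ includes every alive complex that does not contain $A$.
\end{enumerate}
Both conditions hold at the first call. We show, by induction on $|D'\setminus(A\cup B)|$, that a call satisfying them makes only calls that satisfy them, and ends with $K\subseteq D$ and with every alive complex in $K$. For the first call, this gives $K=D$.

\emph{Step~\ref{st:stop} loses no complex.} Suppose that $S\notin K$ is an alive complex. By (ii), $S\supseteq A$. Thus $|A|\le r$, and $A$ contains no member of $K$ because $D$ is an antichain. By (i), $|B|\le s-1$ and $|S|+|B|\le d$, so the cell $(S,B)$ is admissible. By (G2), more than $2e$ tests lie in it. They are all positive and all lie in $(A,B)$, so more than $e$ tests in $(A,B)$ are reported positive. Hence Step~\ref{st:stop} does not return.

\emph{Suppose that Step~\ref{st:neg} is reached.} No member of $K$ is contained in $A$, and there is no known pivot. So no member of $K$ is alive. By (ii), every alive complex contains $A$. There is at least one, since more than $e$ tests in the cell are reported positive.

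If $A\in D$, then $A$ is the only alive complex, and every test in the cell is positive. So $A$ is added to $K$, as required.

If $A\notin D$, let $E=\{S\setminus A:S\text{ alive}\}$. By (i), $(A,B,E)$ is a state, and its function $g$ gives the true outcomes in the cell. Enlarge $B$ to $B'$ by adding one item from each member of $E$. Then $|A|\le r-1$, $|B'|\le s$ and $A\cup B'\subseteq D'$, so $(A,B')$ is admissible. All tests in it are negative. By (G2), more than $e$ tests in $(A,B)$ are reported negative, so $\Find$ is called. By Lemma~\ref{lem:find}, it returns an item of an alive complex.

\emph{Branching preserves the conditions.} In Step~\ref{st:branch}, we have $v\in D'\setminus(A\cup B)$. If $s<\infty$, then $v$ also belongs to an alive complex, which is no longer alive in $(A,B+v)$. So (i) holds for both recursive calls. Condition (ii) is immediate for the first call. After that call, $K$ includes every alive complex that misses $v$. So (ii) holds for $(A+v,B)$, and the second call finds the remaining alive complexes. This completes the induction.

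\subsection{Number of tests and decoding complexity}
\label{app:time}

The number of tests is
\[
t=\sum_{i=0}^Lt_i\le\frac{\bar t}{1-\gamma}+\sum_{i=0}^LN_i
=\frac{\bar t}{1-\gamma}+O\big((L+1)^2w\ln n\big).
\]
Since $L\le\ln(1/\theta)$, we have $(L+1)^2=O(1/\theta)$. The choice of $\gamma$ now gives the bound in Theorem~\ref{thr:main}. Since $L\le w$, all of $M_i$, $N_i$ and $Q$ are $\poly(w,\ln n)$. So the description of $\cT$ has size $O(tQ)$ and can be sampled in the stated time.

Each call of $\Explore$ receives the list of the tests in its cell, and splits this list in Step~\ref{st:branch} using~\eqref{eqn:test}. The recursion has depth at most $d\le w^2$. Calls at the same depth have disjoint lists, and a call that branches has a non-empty list. Hence there are $O(dt)$ calls, and their lists have total length $O(dt)$.

In $\Find$, computing the sums~\eqref{eqn:stat} takes $O(Q)$ time per test in the cell, plus $\poly(w,\ln n)$. Step~\ref{st:list} is Theorem~\ref{thr:sudan} applied to the $P=N_iM_i$ kept pairs $(\xi,\sigma)$. That theorem applies because $2\sqrt{kP}=2\gamma N_i<8\gamma N_i$. This step and the computation of the scores take time $\poly(w,\ln n)$.

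It remains to account for the searches in $K$. If $s\le d$, they take time $\poly(w)$ per call. If $s=\infty$, we find known pivots by maintaining $\bigcup K$, and we store $K$ in a search tree. To decide whether $A$ contains a member of $K$, we use the recursion
\[
A\text{ contains a member of }K\iff A\in K\ \text{ or some }A-v\text{ contains one},
\]
and we store the answers for all proper subsets of $A$. These answers never change: by (ii), every complex inside a proper subset of $A$ is already in $K$. Only subsets of $D'$ of size at most $r$ are stored. By Lemma~\ref{lem:mass}(a), a $p$-random subset of $D'$ equals each of them with probability at least $\theta$, so there are at most $1/\theta\le t$ of them.

The total time is therefore $t\times\poly(w,\ln n)$. Together with Lemma~\ref{lem:good} and Section~\ref{app:correct}, this proves Theorem~\ref{thr:main}. \qed

\subsection{The lower bound}
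\label{app:lower}

Let $a+b=w$ with $1\le a\le r$ and $1\le b\le s$. Let $(A,B)$ be a cell with $|A|=a$ and $|B|=b$. We give two instances whose outcomes differ exactly on the tests in this cell.
\begin{itemize}
\item If $b<s$, take the singletons of $B$, once with and once without the extra complex $A$.
\item If $b=s$, then $a<r$. Fix $v\in B$, and take the singletons of $B-v$, once with $A$ and once with $A+v$.
\end{itemize}
If at most $2e$ tests lay in the cell, then $e$ errors on each instance could produce the same reported outcomes. So the matrix is $(b,a;2e+1]$-disjunct.

Draw $w$ items independently and uniformly. They are distinct with probability at least $1-w^2/n$. A test with $\delta n$ items contains the first $a$ and misses the last $b$ with probability $\delta^a(1-\delta)^b$. If test $j$ has $\delta_jn$ items, taking expectations gives
\begin{equation}
\label{eqn:plotkin}
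\sum_{j=1}^t\delta_j^a(1-\delta_j)^b\ge(2e+1)\Big(1-\frac{w^2}n\Big).
\end{equation}

If $pw$ is an integer, take $a=pw$ and $b=qw$. This pair is allowed, and every summand is at most $p^aq^b=\theta$.

Otherwise, $w$ is odd, $r,s\ge(w+1)/2$ and $\theta=2^{-w}$. Average~\eqref{eqn:plotkin} over $a=(w-1)/2$ and $a=(w+1)/2$. Each test then contributes
\[
\tfrac12\big(\delta_j(1-\delta_j)\big)^{(w-1)/2}\le2^{-w}.
\]
In both cases $t\theta\ge(2e+1)(1-w^2/n)$, which proves Theorem~\ref{thr:lower}. \qed

\section{Omitted proofs in Section~\ref{sec:general}}
\label{app:general}

Every minimal positive pool is a $u_a$-element subset of some $D_a$. So $D^{\min}$ is an antichain of non-empty sets of size at most $u$, on at most $d$ items. A test is positive exactly when it contains a member of $D^{\min}$. Thus $D^{\min}$ is an instance of CCmplxGT with $r=u$ and $s=\infty$, and it has the same outcomes. Theorem~\ref{thr:main} recovers it within the stated bounds.

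If the complexes are pairwise disjoint, then $D^{\min}$ consists of all $u_a$-element subsets of all the sets $D_a$. If also every $u_a\ge2$, then the connected components of this hypergraph are the sets $D_a$, and the size of any edge in $D_a$ is $u_a$.

Finally, every instance $D$ of CCmplxGT with $r=u$ is an instance of GCmplxGT with $u_a=|D_a|$ and $D^{\min}=D$. So Theorem~\ref{thr:lower} with $s=\infty$ gives the lower bound. This proves Theorem~\ref{thr:general}. \qed

\end{document}
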